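# On the Asymptotic Directions of the Optimum s-Gradient Method under Small Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsythe conjectured that the normalized gradients of the optimum $s$-gradient method for a positive definite quadratic function ultimately alternate between two fixed directions. In exact arithmetic this is now known to be false for every $s\ge4$. We show that small random errors restore the conjectured behavior, for every $s$, every matrix, and every start from which the exact method does not terminate. Suppose that nondegenerate, nearly unbiased errors of relative size $\varepsilon$ are made at each step. At a random one of the first $\varepsilon^{-19/10}$ steps the gradient has then been captured, with probability tending to 1 as $\varepsilon\to0$, by a stable two-cycle on exactly $s+1$ eigenvalues. If independent unbiased errors with a density are reduced to zero by an explicit randomized schedule, of arbitrarily small total variance and the same for all problems, the conjecture holds with probability 1. For $s=1$, isotropic errors, and at least three distinct eigenvalues, we find the small-error distribution of the cycle and of the rate of convergence in closed form.

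## 1. Introduction and Summary.

The optimum $s$-gradient method minimizes $f(x)=\frac12x^TAx$, with $A$ positive definite, by running the conjugate-gradient method and restarting it after every $s$ steps. Its iterates $x_k$ tend to $0$. We are concerned with the directions $y_k=Ax_k/\|Ax_k\|$ of the gradients, which govern the manner and the rate of that convergence.

For $s=1$ Akaike [1] proved that $y_{2k}$ and $y_{2k+1}$ have limits. Forsythe [5] showed for all $s$ that every limit point has period two and involves between $s+1$ and $2s$ eigenvalues. He conjectured that the two limits always exist. Zhuk [12, 13] proved this near certain stable cycles, and showed that the iteration polynomials always converge on each parity. Colbrook, Stepaniants, and Townsend [2] have recently settled the conjecture: it is true for $s\le3$ (see also [4] for $s=2$) and false for every $s\ge4$.

All of this work assumes exact arithmetic. It leaves open whether Forsythe's picture or the counterexample describes an iteration that is slightly disturbed. We take up that question by adding to each gradient a random error of relative size $\varepsilon$. The errors must have bias $O(\varepsilon^2)$, third moment $O(\varepsilon^3)$, and variance of order $\varepsilon^2$ in every direction. Otherwise they may depend on the past in any way. The integer $s$ and the matrix $A$ are arbitrary, and $x_0$ need only have components in $s+1$ eigenspaces.

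The main estimate is theorem (3.3). It bounds the number of steps at which $y_k$ has not been captured by a stable cycle on exactly $s+1$ eigenvalues. Theorem (3.11) draws two conclusions, valid with probability tending to 1 at a randomly chosen step of a run of suitable length. The perturbed gradients alternate between two fixed directions, within $\varepsilon^{1/3}$, for the next $1/\varepsilon$ steps. If the errors are instead switched off, the conjecture holds, with geometric convergence.

Theorem (3.12) proves the conjecture itself, with probability 1, when independent errors with a density are reduced in stages of random length. The schedule does not depend on $s$, $A$, or $x_0$, and its total variance is as small as we please. Theorem (3.13) gives the same conclusion, for a given problem, for a Baire-generic square-summable sequence of error sizes. In both cases only the smallest of Forsythe's possible numbers of eigenvalues, $s+1$, occurs.

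Random perturbation is a familiar way to single out the observable behavior of a dynamical system; see Kifer [6]. But theorems on the avoidance of unstable points, such as Pemantle's [8], need an expanding direction. The cycles approached in the example of [2] for $s=4$ have none, since their multipliers are all $\pm1$. Our argument rests on a difference of scales. The exact iteration changes the multipliers by only $O(\varepsilon^2)$ per step on average, whereas an error changes them by order $\varepsilon$. They therefore diffuse, and a diffusion spends little time at any given level.

In Sec. 4 we ask which cycle is observed when $s=1$. In exact arithmetic the range of possibilities is known (Pronzato, Wynn, and Zhigljavsky [9], Yu [11]), but the outcome depends on $x_0$ in a complicated way. For isotropic errors and at least three distinct eigenvalues, theorem (4.1) shows that $x_0$ is forgotten and gives the limiting density. The worst-case effect of relative errors is a different question, treated in [3].

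We do not prove that the exact iteration obeys the conjecture for almost every $x_0$, nor do we prove convergence for smoothly decreasing error sizes such as $k^{-\gamma}$. Our exponents are not claimed to be sharp. The time scales involved are far too long to be reached through round-off in double precision.

## 2. The Optimum s-gradient Method with Random Errors.

Let $A$ be symmetric and positive definite of order $n$. Let $\lambda_1<\dots<\lambda_m$ be its distinct eigenvalues, where $m\ge s+1$, and let $\Pi_i$ be the spectral projections. A point $y$ of the unit sphere $\Sigma$ has *weights* $w_i=\|\Pi_iy\|^2$. For a polynomial $v$ we write $v_i=v(\lambda_i)$, and $\|v\|$ is the euclidean norm of its coefficients. Put

$$\varphi(y)=\min\{\|P(A)y\|^2:\ P\text{ monic of degree }s\}.\tag{2.1}$$

The minimum is attained by a polynomial with all its zeros in $[\lambda_1,\lambda_m]$, so $\sqrt\varphi$ is Lipschitz. Let $\Sigma^*=\{\varphi>0\}$, the set of $y$ with at least $s+1$ positive weights. For $a>0$ let $\Sigma_a$ be the compact set $\{\varphi\ge a\}$.

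On $\Sigma^*$ the minimizer $P=P(t;y)$ is unique and is characterized by $\sum w_iP_iv_i=0$ for $\deg v<s$. Both $P$ and $\varphi$ are smooth functions of the weights there. One step of the exact method replaces a gradient $z$ of direction $y$ by $\hat z=P(A;y)z/P(0;y)$. The direction of $\hat z$ is

$$Ty=p(A;y)y,\qquad p=(-1)^sP/\sqrt\varphi .$$

A tilde will denote evaluation at $Ty$; thus $\tilde p(t)=p(t;Ty)$. Put $q=p\tilde p$, so that $T^2y=q(A)y$. We call the $q_i$ the *multipliers* at $y$. Finally let

$$d(y)=\|T^2y-y\|^2=\sum_iw_i(q_i-1)^2.\tag{2.2}$$

**(2.3) Theorem** (Forsythe [5, (3.3), (4.8), and Sec. 5]). *$T$ maps $\Sigma^*$ into itself, and $\langle y,T^2y\rangle=(\varphi/\tilde\varphi)^{1/2}$. If $y$ has exactly $s+1$ positive weights, then $T^2y=y$.*

Thus $\varphi/\tilde\varphi=(1-d/2)^2$, and so

$$\varphi\,d\le\tilde\varphi-\varphi\le\tilde\varphi\,d.\tag{2.4}$$

In particular $T$ maps $\Sigma_a$ into itself. Unless we say otherwise, $c$, $C$, and the constants implied by $O$ are positive and depend only on $A$, $s$, $a$, and the number $L$ of (2.8).

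The next lemma goes back to Zhuk [13]. The proof is that of [2, Lemma 2.1].

**(2.5) Lemma.** *For $y\in\Sigma_a$, each of*
$$d(Ty),\quad\|P(\cdot;T^2y)-P(\cdot;y)\|,\quad\|q(\cdot;Ty)-q(\cdot;y)\|$$
*is at most $Cd(y)$.*

Proof. The first bound holds because $T$ is Lipschitz on $\Sigma_a$. Let $\deg v<s$. Orthogonality at $y$ and at $Ty$ gives $\sum w_iP_iv_i=\sum w_iq_iP_iv_i=0$. Hence
$$\sum w_iq_i^2P_iv_i=\sum w_i(q_i-1)^2P_iv_i=O(d\|v\|).$$
The numbers $w_iq_i^2$ are the weights of $T^2y$. On the left we may therefore replace $P$ by $P-P(\cdot;T^2y)$, which has degree less than $s$. The Gram matrices of $1,\dots,t^{s-1}$ are uniformly positive definite on $\Sigma_a$, and the second bound follows. By (2.4) it holds for $p$ as well. Multiplication by $\tilde p$ gives the third. ∎

**(2.6) Definition.** A vector $r\in\Sigma$ is *stable* if it has exactly $s+1$ positive weights, and $|q_i(r)|<1$ whenever $w_i(r)=0$. Then $T^2r=r$, and $Tr$ is stable too. A sequence $\{y_k\}$ *settles* if $y_{2k}\to r$ and $y_{2k+1}\to Tr$ for some stable $r$.

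Settling is stronger than the conclusion of Forsythe's conjecture.

We now introduce errors. After each exact step the iterate is displaced so that its gradient becomes $z_{k+1}=\hat z_k+\|\hat z_k\|\eta_{k+1}$. Then

$$y_{k+1}=\frac{Ty_k+\eta_{k+1}}{\|Ty_k+\eta_{k+1}\|}.\tag{2.7}$$

To have the sequence always defined, put $Ty=y$ off $\Sigma^*$, and let $y_{k+1}$ be an eigenvector if the denominator vanishes. Write $E_k$ for expectation given the first $k$ steps.

**(2.8) Definition.** Fix $L\ge1$. The error $\eta=\eta_{k+1}$ has *size* $\varepsilon\ge0$ if
$$\|E_k\eta\|\le L\varepsilon^2,\qquad E_k\|\eta\|^3\le L\varepsilon^3,\qquad E_k\langle e,\eta\rangle^2\ge\varepsilon^2/L\quad\text{for all }e\in\Sigma .$$

For example, one may take $\eta_k=\varepsilon\xi_k$, with the $\xi_k$ independent and Gaussian, or uniform on a cube centered at $0$.

## 3. Asymptotic Behavior of the Perturbed Method.

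The first lemma says that an error can move the multipliers, unless $P=\tilde P$. At a cycle with $P=\tilde P$, an error can separate $P$ from $\tilde P$. Functions on $\Sigma$ are extended to be homogeneous of degree 0.

**(3.1) Lemma.** *Let $y\in\Sigma_a$.*

*(i) If $I$ is a set of $s+2$ indices with $|q_i|\ge\frac12$, then $\max_{i\in I}\|\nabla q_i\|\ge c\|P-\tilde P\|$.*

*(ii) Let $u_0=P(0)-\tilde P(0)$. If $d+\|P-\tilde P\|\le c$, then $\|\nabla u_0\|\ge c$.*

Proof. Let $\delta$ denote the derivative along a vector $e$. Differentiating the orthogonality relations, we find

$$\langle\delta P(A)y,\,v(A)y\rangle=-2\langle e,\,v(A)P(A)y\rangle\qquad(\deg v<s).\tag{3.2}$$

Because $Ty\in\Sigma^*$, the map $v\mapsto v(A)P(A)y$ is injective. Hence $e\mapsto\delta P$ maps onto the polynomials of degree less than $s$. By compactness, each such polynomial $v$ equals $\delta P$ for some $e$ with $\|e\|\le C\|v\|$.

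Proof of (i): Let $g=\max_I\|\nabla q_i\|$ and $R_i=\tilde P_i/P_i$. For $i\in I$, both $|P_i|$ and $|\tilde P_i|$ lie between $c$ and $C$. Differentiate $\log|q_i|$ along the vector $e$ just chosen, and multiply by $\tilde P_i$. This gives
$$R_iv_i+(\delta\tilde P+\alpha\tilde P)_i=O(g\|v\|)\qquad(i\in I),$$
where $\alpha$ does not depend on $i$. So $Rv$ agrees on these $s+2$ eigenvalues, within $O(g\|v\|)$, with a polynomial of degree at most $s$. The same is true for $v=P$, since $RP=\tilde P$. It is therefore true for every $v$ of degree at most $s$.

It follows that the divided difference of $Rv$ of order $s+1$ is $O(g\|v\|)$. For $v=\prod_{l\in I\setminus\{i,j\}}(t-\lambda_l)$ that divided difference is $(R_i-R_j)/(\lambda_i-\lambda_j)$. Thus $R_i-R_j=O(g)$, and by interpolation $\|\tilde P-R_jP\|=O(g)$. The leading coefficient shows that $R_j=1+O(g)$, and (i) follows.

Proof of (ii): By compactness it suffices to show that $\nabla u_0\ne0$ when $d=0$ and $P=\tilde P$. In that case $P(A)^2y=\varphi y$. Take $e=P(A)y$. Then (3.2) says that $\delta P$ is the constant $-2\varphi$. The vector $z=P(A)y$ has variation
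$$\delta z=-2\varphi y+P(A)^2y=-P(A)z .$$
The same computation at $z$ gives $\delta\tilde P=2\varphi$. Hence $\delta u_0=-4\varphi\neq0$. ∎

Call $y\in\Sigma^*$ *$\rho$-locked* if there is a set $S$ of $s+1$ indices such that
$$|q_i(y)|<1-\rho\quad(i\notin S),\qquad\sum_{i\notin S}w_i(y)<\rho^3 .$$
Let $\tau$ be the first $k$ with $\varphi(y_k)<a$. In Sec. 5 we show that $\tau$ is rarely reached in the situations that concern us.

**(3.3) Theorem.** *There are constants $C$ and $\rho_0>0$ with the following property. Let all errors have size $\varepsilon>0$, and let $\varepsilon^{1/3}\le\rho\le\rho_0$. Then, for every start and every $K$, the expected number of $k<\min(K,\tau)$ for which $y_k$ is not $\rho$-locked is at most*
$$C\rho^{1/3}(K+\varepsilon^{-2}).$$

Proof. For a quantity $X$ defined at each step, write
$$[X]=(K+\varepsilon^{-2})^{-1}\,E\sum_{k<\min(K,\tau)}X_k .$$
The *frequency* of an event is $[X]$, with $X$ its indicator. For a bounded function $F$ put $DF=E_kF(y_{k+1})-F(y_k)$. By telescoping,

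$$|[DF]|\le\frac{2\sup|F|}{K+\varepsilon^{-2}}\le2\varepsilon^2\sup|F|.\tag{3.4}$$

A function defined only on $\Sigma^*$ is tacitly multiplied by a fixed smooth cutoff, equal to 1 on $\Sigma_{a/2}$ and to 0 off $\Sigma_{a/4}$. With $y=y_k$ and $\eta=\eta_{k+1}$, Taylor's formula and (2.8) give

$$DF=F(Ty)-F(y)+\tfrac12E_kF''(Ty)(\eta,\eta)+O\big(\varepsilon^2\|\nabla F(Ty)\|+\varepsilon^3\|F\|_{C^3}\big).\tag{3.5}$$

(For $\|\eta\|\ge\frac12$ the bound on the remainder follows from the boundedness of $F$.) We use three kinds of function $F$.

*First step: $d$ is usually small.* For $F=\varphi$, (2.4) gives $DF\ge ad-C\varepsilon^2$. Hence

$$[d]\le C\varepsilon^2.\tag{3.6}$$

The event $d\ge\rho^5$ thus has frequency at most $C\varepsilon^2\rho^{-5}\le C\rho$.

*Second step: no multiplier is often large.* Fix $i$. Let $\chi=\chi_0((|q_i|-1)/\rho)$, where $\chi_0$ is smooth and nondecreasing, $\chi_0=0$ on $(-\infty,\frac12]$, and $\chi_0=1$ on $[1,\infty)$. Put
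$$u=w_i|p_i|,\qquad\omega^2=M\varepsilon^2/\rho,\qquad\ell=\log(1+u/\omega^2),\qquad F=\chi\ell ,$$
with a constant $M\geq1$ to be chosen. Note that $u(Ty)=|q_i(y)|\,u(y)$. With $\Lambda=\log(1/\varepsilon)$ we have $0\le\ell\le C\Lambda$.

On the support of $\chi$ we have $|p_i|\ge c$. So $u$ is there a smooth positive multiple of $\|\Pi_iy\|^2$, and
$$\|\nabla u\|^2\le Cu,\qquad u''(\eta,\eta)\ge c\|\Pi_i\eta\|^2-C\sqrt u\,\|\eta\|^2 .$$
For $j=1,2,3$, the $j$-th derivatives of $\ell$ are $O(\omega^{-j})$ there, and those of $\chi$ are $O(\rho^{-j})$. Since $\varepsilon\le\rho^3$, it follows that $\|F\|_{C^3}=O(\omega^{-3})$.

Let $\theta$ be the value of $u/(u+\omega^2)$ at $Ty$. If $\chi(y)>0$, concavity of the logarithm gives
$$\ell(Ty)-\ell(y)\ge\theta(1-|q_i(y)|^{-1})\ge\rho\theta/3 .$$
If $Ty$ is in the support of $\chi$, then
$$\tfrac12E_k\ell''(Ty)(\eta,\eta)\ge\frac{\varepsilon^2}{\omega^2}(c-C_1\theta)-\frac{C\varepsilon^2}{\omega},$$
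with $c$ and $C_1$ independent of $M$. Also $\chi(Ty)-\chi(y)=O(d/\rho)$, by (2.5). Choose $M\ge3C_1$, so that the terms in $\theta$ have a nonnegative sum. Then (3.5) becomes
$$DF\ge c\rho\,\chi(y)-C\Big(\frac{\Lambda d}{\rho}+\frac{\Lambda\varepsilon^2}{\rho^2}+\frac{\varepsilon^2}{\rho\omega}+\frac{\varepsilon^3}{\omega^3}\Big).$$
By (3.6) and $\varepsilon\le\rho^3$, each term in parentheses has average $O(\rho^{3/2})$. So has $DF$, by (3.4). Therefore

$$\text{the event }\max_i|q_i(y)|\ge1+\rho\text{ has frequency at most }C\rho^{1/2}.\tag{3.7}$$

*Third step: few multipliers are near $\pm1$.* Let $u$ now be one of the functions $q_i-1$, $q_i+1$, $u_0$. By (2.5), $|u(Ty)|=|u(y)|+O(d)$. For $0<\delta\le1$ take $F=\psi(u)$, with $\psi(t)=(t^2+\delta^2)^{1/2}$.

The function $\psi$ is even and convex, $|\psi'|\le1$, and $\psi''\ge1/(3\delta)$ on $[-\delta,\delta]$. Also $\|F\|_{C^3}=O(\delta^{-2})$. Let $X$ equal $\|\nabla u(Ty)\|^2$ if $|u(Ty)|\le\delta$, and 0 otherwise. Then
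$$DF\ge c\varepsilon^2\delta^{-1}X-C(d+\varepsilon^2+\varepsilon^3\delta^{-2}),$$
and so

$$[X]\le C(\delta+\varepsilon/\delta).\tag{3.8}$$

This is a discrete form of the usual bound on local time from Tanaka's formula [10, Ch. VI].

Suppose that $d(y)<\rho^5$, and that $s+2$ of the multipliers at $Ty$ lie within $2\rho$ of $\{1,-1\}$. There are two cases.

If $\|P-\tilde P\|\le\rho^{1/3}$ at $Ty$, then $|u_0|\le C\rho^{1/3}$ and $\|\nabla u_0\|\ge c$ there, by (2.5) and (3.1)(ii). By (3.8) this has frequency $O(\rho^{1/3})$.

Otherwise, by (3.1)(i), one of those multipliers has gradient at least $c\rho^{1/3}$. By (3.8) with $\delta=2\rho$, this has frequency $O(\rho/\rho^{2/3})=O(\rho^{1/3})$.

*Conclusion.* Apart from an event of frequency $O(\rho^{1/3})$, three things now hold: $d(y)<\rho^5$; all $|q_i(y)|<1+\rho$; and at most $s+1$ multipliers at $Ty$ lie within $2\rho$ of $\{1,-1\}$.

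Let $S=\{i:|q_i(y)|\ge1-\rho\}$. By (2.5), $S$ has at most $s+1$ members. By (2.2), the weights outside $S$ have sum at most $d/\rho^2<\rho^3$. If $S$ had $s$ members or fewer, a monic polynomial vanishing at those eigenvalues would give $\varphi(y)\le C\rho^3<a$. Hence $S$ has exactly $s+1$ members, and $y$ is $\rho$-locked. ∎

We next show that a locked vector stays near one cycle. Without errors this is a quantitative form of Zhuk's local theorem [12]. We decrease $\rho_0$ if necessary.

**(3.9) Theorem.** *Let $y_0\in\Sigma_a$ be $\rho$-locked, with $\rho\le\rho_0$. Let the errors have sizes $\varepsilon_1,\varepsilon_2,\dots$, and let $V=\sum\varepsilon_k^2<\infty$. There is a stable $r$ such that, with probability at least $1-CV/\rho^2$, the sequence $\{y_k\}$ settles and $\|y_k-T^kr\|\le\rho$ for all $k$. If $V=0$, the convergence is geometric.*

Proof. Write $y=y^S+y^\perp$, where $y^S=\sum_{i\in S}\Pi_iy$, and let $b(y)=\|y^\perp\|^2$. Put $r=y_0^S/\|y_0^S\|$, so that $\|y_0-r\|\le2\rho^{3/2}$. Let $U=\{y\in\Sigma:\|y-r\|\le c_1\rho\}$.

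For small $c_1$ and $\rho_0$ we have $y_0\in U\subset\Sigma_{a/2}$, and $|q_i|\le1-\rho/2$ on $U$ for $i\notin S$. So every point of $U$ with $b=0$ is stable. For $i\in S$, $q_i$ is a smooth function of the weights, and it equals 1 when $b=0$, by (2.3). Thus on $U$

$$b(T^2y)\le(1-\rho/2)\,b(y),\qquad\|(T^2y-y)^S\|\le Cb(y).\tag{3.10}$$

Let $\nu$ be the first $k$ with $y_{2k}\notin U$. For $k<\nu$ put $\zeta_k=y_{2k+2}-T^2y_{2k}$. The map $T$ is bounded, and it is smooth, with uniform bounds, near $Ty_{2k}$. Two applications of Taylor's formula give
$$\|E_{2k}\zeta_k\|+E_{2k}\|\zeta_k\|^2\le C(\varepsilon_{2k+1}^2+\varepsilon_{2k+2}^2).$$
Put also
$$\beta_k=b(y_{2k+2})-b(T^2y_{2k})=2\langle(T^2y_{2k})^\perp,\zeta_k\rangle+\|\zeta_k^\perp\|^2 .$$

The martingale parts of $\sum\zeta_k$ and $\sum\beta_k$ have variances at most $CV$ and $C\rho^2V$, respectively. The remaining terms have expected absolute sum at most $CV$. Fix a small $c_2$. By the inequalities of Doob and Markov, outside an event of probability $CV/\rho^2$ we have $\sup\|\eta_k\|\le c_2\rho$ and
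$$\Big\|\sum_{k<l}\zeta_k\Big\|\le c_2\rho,\qquad\sum_{k<l}\beta_k\le c_2\rho^2\qquad\text{for all finite }l\le\nu .$$
If $\rho_0\le c_2$, summation of (3.10) then yields
$$b(y_{2l})+\frac\rho2\sum_{k<l}b(y_{2k})\le2c_2\rho^2,\qquad\|y_{2l}^S-y_0^S\|\le Cc_2\rho .$$

For $c_2$ small compared with $c_1^2$, these inequalities place $y_{2l}$ in $U$. Hence $\nu=\infty$ and $\sum b(y_{2k})<\infty$. The series $\sum_{k<\nu}\zeta_k$ converges almost surely. By (3.10), $y_{2k}$ therefore converges to a point of $U$ with $b=0$.

The assertions about odd $k$ follow, for small $c_1$, because $T$ is Lipschitz on $U$ and $\eta_k\to0$ almost surely. For $V=0$, geometric convergence is immediate from (3.10). ∎

**(3.11) Theorem.** *Let $y_0\in\Sigma^*$, and let all errors have size $\varepsilon>0$. Let $1\le K\le\varepsilon^{-2}$ and $V=K\varepsilon^2$. Choose $k$ uniformly from $0,\dots,K-1$, independently of the errors. With probability at least*
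$$1-C\,(\varepsilon^{1/9}/V+V)$$
*both of the following hold.*

*(i) The exact iterates $y_k,Ty_k,T^2y_k,\dots$ settle, at a geometric rate.*

*(ii) For some stable $r$, the perturbed iterates satisfy $\|y_{k+l}-T^lr\|\le\varepsilon^{1/3}$ for $0\le l\le1/\varepsilon$.*

*Here $C$ depends only on $A$, $s$, $L$, and $\varphi(y_0)$. If $m>2s$, the last term $V$ in the bound may be omitted.*

Proof. We may assume that $\varepsilon$ is small. Take $a=\varphi(y_0)/2$ and $\rho=\varepsilon^{1/3}$. By (5.1), $\tau\le K$ has probability at most $CV$. If $m>2s$, take $a$ smaller and use (5.2), which bounds that probability by $C\varepsilon^{1/6}$.

By (3.3), the probability that $k<\tau$ and $y_k$ is not $\rho$-locked is at most $C\varepsilon^{1/9}/V$. Now apply (3.9) at step $k$, once with no errors and once with only the next $\lfloor1/\varepsilon\rfloor$ errors. The second application fails with probability at most $C\varepsilon^{1/3}$. ∎

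For $K\approx\varepsilon^{-19/10}$ the probability of failure is $O(\varepsilon^{1/90})$. For $m>2s$ and $K\approx\varepsilon^{-2}$ it is $O(\varepsilon^{1/9})$.

In the next two theorems $\xi_1,\xi_2,\dots$ are independent and identically distributed in $\mathbb R^n$, with a density, mean zero, and finite third moment. Then $\varepsilon\xi_k$ has size $\varepsilon$, for a suitable $L$.

**(3.12) Theorem.** *Choose numbers with $0<\delta_1\le\frac12$ and $0<\delta_{j+1}\le\delta_j^{50}$. Divide the iteration into consecutive stages. Let the length of stage $j$ be uniformly distributed on $1,\dots,K_j$, where $K_j=\lceil\delta_j^{-19/10}\rceil$, independently of the other lengths and of the $\xi_k$. In stage $j$ let $\eta_k=\delta_j\xi_k$.*

*Then, for every $s$, every $A$, and every $y_0\in\Sigma^*$, the sequence $\{y_k\}$ settles with probability 1.*

The squares of all the error sizes have sum $O(\delta_1^{1/10})$, which can be made arbitrarily small.

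Proof. Let stage $j$ end at step $k_j$. The squared sizes of all later errors have sum $O(\delta_{j+1}^{1/10})=O(\delta_j^5)$.

We first show that $\inf_k\varphi(y_k)>0$ almost surely. Since $\xi_k$ has a density, every $\varphi(y_k)$ is almost surely positive. Fix $\alpha>0$. The component of $\xi_k$ along an eigenvector has a continuous distribution function. Hence there is $c_\alpha>0$, independent of $j$, such that the last error of stage $j$ leaves every weight at least $c_\alpha\delta_j^2$ with probability at least $1-\alpha$.

Now $\varphi\ge c\min_iw_i$, because $m>s$. By (5.1), the probability that $\inf\varphi(y_k)=0$ is at most $\alpha+C\delta_j^5/(c_\alpha\delta_j^2)^2$. Let $j\to\infty$, and then $\alpha\to0$.

It remains to prove settling on the event $\inf\varphi(y_k)\ge a$, for each fixed $a>0$. Apply (3.3) from the beginning of stage $j$, with $\varepsilon=\delta_j$ and $\rho=\delta_j^{1/3}$. The length of the stage is uniform and independent. So the probability that our event occurs and $y_{k_j}$ is not $\rho$-locked is at most
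$$C\delta_j^{1/9}\delta_j^{-2}/K_j\le C\delta_j^{1/90}.$$
By (3.9), the probability that $y_{k_j}$ is a $\rho$-locked point of $\Sigma_a$ and the sequence fails to settle is at most $C\delta_j^{5-2/3}$. Both bounds tend to 0 as $j\to\infty$. ∎

For a given problem the schedule need not be random.

**(3.13) Theorem.** *Fix $s$, $A$, $y_0\in\Sigma^*$, and the law of $\xi_k$. Consider the nonnegative square-summable sequences $\{\varepsilon_k\}$, with the metric of $\ell^2$. For a residual set of them, the iteration with $\eta_k=\varepsilon_k\xi_k$ settles with probability 1.*

Proof. It suffices to show, for each $\alpha>0$, that the sequences for which settling has probability above $1-\alpha$ contain a dense open set.

Truncate a given sequence far out. At that step $\varphi>0$ almost surely. So for some $a>0$ we have $\varphi\ge2a$ with probability above $1-\alpha/4$. Now append $N$ terms equal to a small $\varepsilon$, followed by zeros. By (3.3) and (5.1), some $N\le\varepsilon^{-19/10}$ has the following property: with probability above $1-\alpha/2$, the iterate after the last appended term is $\varepsilon^{1/3}$-locked and has $\varphi>a$. The new sequence is as close to the given one as we wish.

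These conditions on the iterate are open, and the iterate is almost surely continuous in the finitely many sizes that precede it. By Fatou's lemma the same bound holds for all nearby sequences. Their tails have small norm, so (3.9) completes the proof. ∎

## 4. Distribution of the Asymptotic Directions for s = 1.

If the errors persist, the cycle slowly wanders. For the optimum 1-gradient method its eventual distribution can be found exactly. Let
$$B=\frac{2A-(\lambda_m+\lambda_1)I}{\lambda_m-\lambda_1},\qquad\sigma=\frac{\lambda_m+\lambda_1}{\lambda_m-\lambda_1},\qquad\mu(y)=y^TBy .$$
The distinct eigenvalues of $B$ are $-1=t_1<\dots<t_m=1$. A vector supported on the two extreme eigenvalues has weights $(1\mp\mu)/2$.

**(4.1) Theorem.** *Let $s=1$, $m\ge3$, and $y_0\in\Sigma^*$. Let the errors have size $\varepsilon$, with $E_k\eta=0$ and $E_k\eta\eta^T=\varepsilon^2I$. Let $\varepsilon\to0$ with $K\varepsilon^2\to\infty$ and $K\varepsilon^{13/6}\to0$. Choose $k$ uniformly from $0,\dots,K-1$, independently of the errors.*

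*Then $\mu(y_k)$ converges in distribution to a variable $\mu$ whose density is proportional to*

$$\frac{\det\big((1-2\mu^2)I+B^2\big)^{1/4}}{1-\mu^2}\qquad\text{on}\quad2\mu^2<1+\min_it_i^2,\tag{4.2}$$

*and is zero elsewhere. The ratio $f(x_{k+1})/f(x_k)$ converges in distribution to $(1-\mu^2)/(\sigma^2-\mu^2)$.*

Proof. Replacing $A$ by $B$ leaves $T$ unchanged and multiplies $\varphi$ by a constant. We compute with $B$, so that $\varphi\le1$. Fix $a$ as in (5.2). Then $\tau\le K$ has probability tending to 0. Hence the law of $y_k$ has the same weak limit points as the frequencies of Sec. 3.

Let $\pi$ be such a limit point. By (3.6), and by (3.3) with $\rho$ fixed but arbitrarily small, $\pi$ is concentrated on stable vectors. By (3.4) and (3.5), it is invariant under $T$. Since $K\varepsilon^2\to\infty$ and the errors are unbiased and isotropic, the same expansion gives, for smooth $F$,

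$$\varepsilon^{-2}[F-F\circ T]\to\tfrac12\int\Delta F\,d\pi ,\tag{4.3}$$

where $\Delta$ is the Laplacian of $\Sigma$.

On a cycle with eigenvalues $t_i,t_j$ we have $q=1+(t-t_i)(t-t_j)/\varphi$. A stable vector therefore has $b=0$, where $b=\sum'w_i$ and the prime restricts a sum to $1<i<m$. When $b=0$, $T$ changes the sign of $\mu$, and

$$\varphi=1-\mu^2,\qquad p=\frac{\mu-t}{\sqrt\varphi},\qquad q=\frac{t^2-\mu^2}{\varphi}=1-\frac{1-t^2}{\varphi}.\tag{4.4}$$

Stability means that $\varphi>h$, where $h=\frac12(1-\min t_i^2)$. This is the interval in (4.2).

We first show that large excursions contribute nothing to (4.3), in the sense that

$$[bd]=o(\varepsilon^2).\tag{4.5}$$

Let $\alpha=\max(h-\varphi,0)$. On the part of $\Sigma_a$ where $b\le b_0$, a small constant, the last formula of (4.4) holds within $O(b)$. Hence $cb\le d\le Cb$ there, and
$$b\circ T^2\le b+Cb(\alpha+b),\qquad\varphi\circ T^2\ge\varphi+cb .$$
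If $\alpha\ge cb$, then $T^2$ decreases $\alpha^2$ by at least $cb\alpha$. If $\alpha<cb$, then $b\alpha\le cb^2$. For large $M$ it follows that $T^2$ increases $b+M\alpha^2$ by at most $Cb^2$, with $C$ independent of $M$. So, for large $M$,
$$G=(b+M\alpha^2)e^{-M\varphi}$$
satisfies $G\circ T^2\le G$ wherever $b\le b_0$.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,\kappa]$ and $\psi=1$ on $[2\kappa,\infty)$. For small $\kappa$, $T^2$ does not increase $\psi(G)$ anywhere on $\Sigma_a$. Thus $H=(2-\varphi)\psi(G)$ satisfies
$$H-H\circ T^2\ge a\,d\,\psi(G).$$

Apply (3.4) to $F=H+H\circ T$. This function has a Lipschitz gradient and vanishes near the support of $\pi$. So $E_kF(y_{k+1})-F(Ty_k)$ is always $O(\varepsilon^2)$, and it is $O(\varepsilon^3)$ apart from an event of frequency $o(1)$. Hence $[d\,\psi(G)]=o(\varepsilon^2)$. Since $b\le C\kappa+\psi(G)$ and $\kappa$ is arbitrary, (3.6) now gives (4.5).

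We next use a corrected test function, as in Kushner [7]. Let $g$ be smooth, and constant to the left of some point greater than $h$. Put
$$J=\varphi\sum{}'\,w_i(1+p_i^2)\frac{1-q_i}{1+q_i},\qquad F=g(\varphi)+g'(\varphi)\chi(b)J .$$
Here $\chi$ is smooth, equals 1 near 0, and vanishes for $b\ge b_1$. We take $b_1$ much smaller than $b_0$, and so small that the denominators are bounded below wherever they are used. Constants may now depend on $g$.

For small $b$, (2.3) and (2.5) give
$$\varphi\circ T-\varphi=\varphi\sum{}'\,w_i(1-q_i)^2+O(b^2),\qquad J\circ T-J=-\varphi\sum{}'\,w_i(1-q_i)^2+O(b^2).$$
Thus $|F\circ T-F|\le Cb^2\le Cbd$ for $b\le b_0$. If $b>b_0$, then either both terms containing $J$ vanish, or $b(T^2y)\le Cb_1\le b_0/2$ and so $d\ge c$. In all cases $|F\circ T-F|\le Cbd$. By (4.3) and (4.5), $\int\Delta F\,d\pi=0$.

It remains to compute $\Delta F$ where $b=0$. Put $\gamma(\mu)=g(1-\mu^2)$. Transferring a small weight $w$ to an interior eigenvalue $t_i$ changes $\varphi$ by $w\varphi(p_i^2-1)$, to first order. It therefore changes $\varphi+J$ by $2w\varphi(p_i^2-q_i)/(1+q_i)$. By (4.4), each interior eigenvector contributes to $\Delta F$ the amount

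$$-4(1-\mu^2)\,\gamma'(\mu)\,\frac{\mu-t_i}{1+t_i^2-2\mu^2}.\tag{4.6}$$

Let $n_1$ and $n_m$ be the multiplicities of $-1$ and $1$. On the sphere $b=0$ the Laplacian of $\gamma(\mu)$ is
$$4(1-\mu^2)\gamma''-2n_1(\mu+1)\gamma'-2n_m(\mu-1)\gamma' .$$
The last two terms are again of the form (4.6). So $\Delta F$ is $4(1-\mu^2)\gamma''$ plus the sum of (4.6) over all $n$ eigenvalues, counted with multiplicity.

The law $\pi_0$ of $\mu$ under $\pi$ is symmetric, so the terms odd in $\mu$ integrate to zero. Let $W(\mu)$ be the numerator in (4.2). What remains is
$$\int\frac{1-\mu^2}{W}\,(W\gamma')'\,d\pi_0=0 .$$
A smooth even function is a smooth function of $\mu^2$. Hence $W\gamma'$ may be any smooth odd function with compact support in the interval of (4.2). For even functions in its place the identity holds by symmetry. Thus $(1-\mu^2)W^{-1}\pi_0$ is a multiple of Lebesgue measure on that interval, which proves (4.2).

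On a cycle the ratio $f(x_{k+1})/f(x_k)$ is the same at both steps [5, (3.23)]. It therefore equals $1/q(-\sigma)$. With (4.4) and continuity, this proves the last assertion. ∎

For example, if $A=\mathrm{diag}(1,2,3)$, the density is proportional to $(1-2\mu^2)^{1/4}(1-\mu^2)^{-1/2}$ on $|\mu|<1/\sqrt2$.

## 5. Nearly Terminating Directions.

In exact arithmetic $\varphi$ never decreases, so the iteration keeps away from the vectors with $s$ or fewer components, where $T$ is singular. Errors can decrease $\varphi$. We give here the two estimates of this effect that were used above.

**(5.1) Theorem.** *Let $y_0\in\Sigma^*$, let the errors have sizes $\varepsilon_k$, and let $V=\sum\varepsilon_k^2$. The probability that $\varphi(y_k)\le\varphi(y_0)/2$ for some $k$ is at most $CV/\varphi(y_0)^2$, where $C$ depends only on $A$, $s$, and $L$.*

Proof. Let $\Phi(z)=\|z\|^2\varphi(z)$, and let $Z$ be its zero set, including $0$. Off $Z$ we have $\nabla\Phi=2P(A)^2z$. By (3.2),
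$$\Phi''(e,e)=2\|P(A)e\|^2-8\|QP(A)e\|^2,$$
where $Q$ is the orthogonal projection on the span of $z,\dots,A^{s-1}z$. The zeros of $P$ lie in $[\lambda_1,\lambda_m]$, so $\Phi''$ is bounded off $Z$.

Since $\sqrt\Phi$ is Lipschitz, $\Phi$ is differentiable on $Z$ with gradient zero, and everywhere
$$\|\nabla\Phi\|\le C\sqrt\Phi\le C\,\mathrm{dist}(z,Z).$$
Hence $\nabla\Phi$ is Lipschitz. Indeed, we may use the bound on $\Phi''$ on a segment that misses $Z$, and the bound on $\nabla\Phi$ on a segment that meets it.

Since $\varphi(Ty)\ge\varphi(y)$, we obtain
$$\varphi(y_{k+1})\ge\varphi(y_k)+\langle\nabla\varphi(Ty_k),\eta_{k+1}\rangle-C\|\eta_{k+1}\|^2 .$$
The sum of the increments on the right is a martingale of variance at most $CV$, plus terms whose absolute sum has expectation at most $CV$. The inequalities of Doob and Markov give the result, since $\varphi$ is bounded. ∎

With more than $2s$ distinct eigenvalues the protection lasts longer.

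**(5.2) Theorem.** *Let $m>2s$. There is $a_0>0$ such that, if $a\le a_0$, $\varphi(y_0)\ge2a$, and all errors have size $\varepsilon$, then $\tau\le K$ has probability at most $C\varepsilon^{1/6}(1+K\varepsilon^2)$.*

Proof. We may assume that $\varepsilon$ is small. No monic polynomial of degree $2s$ vanishes at all $m$ eigenvalues, so $\max_i|P_i\tilde P_i|$ has a positive lower bound depending only on $A$ and $s$. Recall that $q=P\tilde P/\sqrt{\varphi\tilde\varphi}$. For small $a_0$ we therefore have $\max|q_i|\ge2$ whenever $0<\varphi\le2a_0$. By (3.7) with $\rho=\varepsilon^{1/3}$, the event $\varphi\le2a$ has frequency at most $C\varepsilon^{1/6}$.

Let $F$ be a smooth nonincreasing function of $\varphi$, equal to 1 for $\varphi\le a$ and to 0 for $\varphi\ge2a$. It is smooth on all of $\Sigma$, so no cutoff is needed, and $F(Ty)\le F(y)$. By (3.5), $DF\le C\varepsilon^2$ always, and $DF\le C\varepsilon^3$ when $\varphi(y_k)>2a$.

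Finally, $F(y_0)=0$ and $F(y_\tau)=1$. Summing over $k<\min(K,\tau)$ bounds the probability in question by $C(\varepsilon^{13/6}+\varepsilon^3)(K+\varepsilon^{-2})$, as required. ∎
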